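# Oracle inequalities for bandwidth-free shape constrained estimators in inverse regression with convolution operators of non-half-integer order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a function from noisy values of its convolution with a known kernel, when the function is known to be increasing, or convex, on one bounded interval. The errors are sub-Gaussian. The Fourier transform of the kernel has no zeros and decays like $|\omega|^{-\beta}$, with a condition on the remainder, where $\beta>0$ is not a half-integer. We prove that a least squares fit under the shape constraint alone, without any tuning parameter, attains at every point of the interval the best bias-variance bound over all bandwidths. Up to an iterated logarithm it also attains the local modulus of continuity of the individual regression function. Both bounds are non-asymptotic, include an explicit discretisation error, and require no smoothness beyond the shape. The main step is a stability theorem for spline interpolation of fractional order with arbitrary nodes.

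*Key words:* Convexity, deconvolution, fractional splines, inverse problems, local adaptivity, monotonicity, oracle inequality, undersmoothing

## 1 Introduction

Suppose that we observe

$$Y_k=(K\theta)(z_k)+\varepsilon_k,\qquad k=-n,\dots,n,\tag{1}$$

where $z_k=k\Delta$ with $\Delta=1/(na_n)\le 1/16$, and $K\theta=\Psi*\theta$ for a known real $\Psi\in L^1(\mathbb R)$. The function $\theta\in L^2(\mathbb R)$ is unknown and $K\theta$ is continuous. The errors are independent and centred with $\|\varepsilon_k\|_*\le\sigma$, where $\sigma>0$ and

$$\|X\|_*=\inf\{c>0: E\exp(X^2/c^2)\le2\}.$$

We write $\Phi_f(\omega)=\int e^{-i\omega x}f(x)\,dx$. Throughout we assume that $\Phi_\Psi$ has no real zeros and that

$$|\omega|^\beta|\Phi_\Psi(\omega)|=C_\Psi+O(|\omega|^{-\nu})\quad(|\omega|\to\infty),\qquad C_\Psi>0,\quad \nu>\tfrac12,\quad\beta>0,\quad\beta-\tfrac12\notin\mathbb Z.\tag{2}$$

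Examples are the Laplace density ($\beta=2$) and the gamma densities whose shape parameter is not a half-integer.

In model (1), Birke and Bissantz (2007) used rearrangements to make a kernel deconvolution estimator increasing or convex on an interval. Their motivation was the sharp central peak of the luminosity profile of a galaxy, which calls for a very small bandwidth. In their simulations the increasing estimator tolerated moderate undersmoothing, while the convex one brought no significant gain. Their limit theorems concern bandwidths for which the unconstrained estimator is already consistent. This raises the question whether shape information on an interval can replace the bandwidth altogether.

We show that it can, if rearrangement is replaced by least squares. We start from the kernel estimator with the smallest bandwidth that the design supports,

$$\hat\theta(x)=\sum_{k=-n}^nY_k\,\frac{\Delta}{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\frac{e^{i\omega(x-z_k)}}{\Phi_\Psi(\omega)}\,d\omega .\tag{3}$$

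Thus $K\hat\theta$ is the cardinal series that interpolates the data. Let $\tilde\theta$ minimise $\|Kf-K\hat\theta\|_2$ over all $f$ which are increasing (or convex) on $(0,1)$ and unrestricted elsewhere. Our bounds are stated in terms of

$$\delta_n=\sigma\Delta^{1/2}+\|K(E\hat\theta-\theta)\|_2 .\tag{4}$$

The second term is the error caused by sampling and truncation. Under the conditions of Remark 1 it is at most of the order of the first.

For every $\theta$ which is increasing on $(0,1)$ we prove that the error of $\tilde\theta(x)$ is at most of order

$$\inf_{0<h<\min(x,1-x)}\ \{\theta(x+h)-\theta(x-h)+\delta_nh^{-\beta-1/2}\}.$$

In the convex case a second difference replaces the first. We then prove that, up to a factor $(\log\log\Delta^{-1})^{1/2}$, the error is bounded by the local modulus of continuity at $\theta$. This quantity can be much smaller than the bound for any bandwidth.

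For direct observations, Cator (2011) showed that monotone least squares adapts to the individual regression function. Cai, Low and Xia (2013) and Cai and Low (2015) established the local modulus as the benchmark for such statements. In deconvolution, van Es, Jongbloed and van Zuijlen (1998), Jongbloed and van der Meulen (2009) and Anevski (2026) obtain pointwise asymptotics of shape constrained estimators for kernels with a jump, which corresponds to $\beta=1$. Higher orders lead to difficult questions about splines with random knots (see Balabdaoui and Wellner, 2007). Multiscale methods adapt locally by means of critical values calibrated to the noise (Dümbgen, 2003, Schmidt-Hieber, Munk and Dümbgen, 2013). We know of no earlier pointwise oracle inequality for shape constrained least squares in deconvolution which holds for every increasing or convex function.

Several ideas in the proofs come from earlier work. Projecting a pilot estimator is the approach of Mammen et al. (2001). Uniform bounds for a shape constrained fit were deduced from bounds on its linear pieces by Wang and Shen (2013) and Lebair and Shen (2015); see also Yang and Barber (2019). For polynomial splines, stability for arbitrary knots is the theorem of Shadrin (2001). For fractional $\beta$ the splines are nonlocal, and we use instead the blow-up method of Simon (1997) together with a weighted positivity inequality. Such inequalities go back to Maz'ya (see Eilertsen, 2000, and Mayboroda and Maz'ya, 2014). The particular inequality in Lemma 1, the stability result in Proposition 2 and the comparison in Proposition 1(b) appear to be new.

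Section 2 defines the estimators and states the two deterministic tools. Sections 3 and 4 treat the increasing and the convex case, and section 5 applies the results to peaks and edges. The proofs are in the appendix.

## 2 Increasing and Convex projections

Let $m=1$ in the increasing case and $m=2$ in the convex case. By (2), $\|f\|_K=\|Kf\|_2$ is an equivalent Hilbert norm on the Sobolev space $H^{-\beta}(\mathbb R)$. The cone

$$\mathcal C=\{f\in H^{-\beta}(\mathbb R): f^{(m)}\ge0\text{ on }(0,1)\}$$

is closed and convex, so

$$\tilde\theta=\arg\min_{f\in\mathcal C}\|f-\hat\theta\|_K\tag{5}$$

exists and is unique. On $(0,1)$ it is an increasing or convex function, and we use it only there. At a jump of an increasing function $f$, the symbol $f(x)$ may denote any value in $[f(x-),f(x+)]$.

For finite $S\subset(0,1)$, let $M_S$ consist of those $f\in H^{-\beta}$ which on $(0,1)$ are piecewise constant ($m=1$), or continuous and piecewise linear ($m=2$), with knots in $S$. Let $P_S$ be the orthogonal projection onto $M_S$ for $\|\cdot\|_K$. Let $T_j$ be the dyadic grid of mesh $2^{-j}$ in $(0,1)$, and let $\Pi_j$ be the projection onto $\mathcal C\cap M_{T_j}$.

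These cones increase, and their union is dense in $\mathcal C$. To see this, dilate $f\in\mathcal C$ slightly about $1/2$, mollify it, and interpolate it on $[0,1]$. Hence $\Pi_j\hat\theta\to\tilde\theta$, and $\Pi_j\theta\to\theta$ if $\theta\in\mathcal C$. The following result applies to each $\Pi_j$.

**Proposition 1** *In a Hilbert space let $M$ be a closed subspace, and let $f_t$, $t\in T$, be finitely many vectors which are linearly independent modulo $M$. Let $\Pi$ be the projection onto $\mathcal K=M+\{\sum c_tf_t:c_t\ge0\}$. For $S\subset T$ let $P_S$ be the projection onto $M+\operatorname{span}\{f_t:t\in S\}$.*

*(a) For all $f,e,g$ we have $|\langle\Pi(f+e)-\Pi f,g\rangle|\le\max_S|\langle P_Se,g\rangle|$.*

*(b) If $f\in\mathcal K$, $\lambda>0$ and $\langle P_Se,g\rangle\le\lambda\|P_Sg\|$ for all $S$, then*

$$\langle\Pi(f+e)-f,g\rangle\le\tfrac54\sup\{\langle f_1-f,g\rangle:f_1\in\mathcal K,\ \|f_1-f\|\le\lambda\}.$$

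It remains to control the linear maps $P_S$ uniformly in $S$. We put

$$s=\beta+m,\qquad \gamma=s-\tfrac12=N+\alpha,\qquad N\in\mathbb N_0,\quad0<\alpha<1 .$$

Note that $N\ge m-1$. For $\eta\ge0$, $x\in\mathbb R$ and $r>0$ define

$$[f]_{x,r}=\sup_{y\ne z}\frac{|f^{(N)}(y)-f^{(N)}(z)|}{|y-z|^\alpha\,W_{x,r}(y,z)^\eta},\qquad W_{x,r}(y,z)=\frac{(r+|y-x|+|z-x|)^2}{r|y-z|}\ge1.\tag{6}$$

This is a Hölder seminorm of order $\gamma$ which discounts locations far from $x$ and scales far from $r$. Let $A$ be the Fourier multiplier with symbol $|\omega|^{2s}$.

**Proposition 2** *Let $s>1$ and $s-\frac12\notin\mathbb Z$. There are $\eta_0>0$ and $C<\infty$, depending only on $s$, with the following property. Let $F\subset\mathbb R$ be closed and $Z,Q\in H^s(\mathbb R)$. Assume that $Q=0$ on $F$, and that $\int(Z-Q)A\varphi=0$ for all $\varphi\in C_c^\infty(\mathbb R)$ which vanish on $F$. Then*

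$$[Q]_{x,r}\le C[Z]_{x,r}\qquad\text{for all }x\in\mathbb R,\ r>0,\ 0\le\eta\le\eta_0.$$

Here $Z-Q$ is the spline of order $s$, in the sense of Duchon (1977), which interpolates $Z$ on $F$. The constant does not depend on the number or the spacing of the nodes.

## 3 Increasing Estimators

In this section $m=1$. Our first result compares $\tilde\theta$ with the best bandwidth at each point.

**Theorem 1** *Assume (1) and (2). There is a constant $C$, depending only on $\Psi$, such that for every $\theta$ which is increasing on $(0,1)$ and every $x\in(0,1)$*

$$\|\tilde\theta(x)-\theta(x)\|_*\le C\inf_{0<h<\min(x,1-x)}\Big\{\theta(x+h)-\theta(x-h)+\frac{\delta_n}{h^{\beta+1/2}}\Big\}.\tag{7}$$

For the second result define the local modulus of continuity

$$\Omega(\theta,x,\delta)=\sup\big\{\max\big(f(x+)-\theta(x),\,\theta(x)-f(x-)\big):f\in\mathcal C,\ \|K(f-\theta)\|_2\le\delta\big\}.\tag{8}$$

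**Theorem 2** *Under the assumptions of Theorem 1, with $C$ depending only on $\Psi$,*

$$\|\tilde\theta(x)-\theta(x)\|_*\le C\,\Omega\big(\theta,x,\delta_n\sqrt{\log\log\Delta^{-1}}\big)\qquad\text{for all }x\in(0,1),\tag{9}$$

$$\bigg\|\sup_{0<x<1}\frac{|\tilde\theta(x)-\theta(x)|}{\Omega\big(\theta,x,\delta_n\sqrt{\log\Delta^{-1}}\big)}\bigg\|_*\le C.\tag{10}$$

Since $\mathcal C$ is convex, $\Omega(\theta,x,c\delta)\le c\,\Omega(\theta,x,\delta)$ for $c\ge1$. The logarithms can therefore be taken out as factors.

**Corollary 1** *Assume in addition that $na_n\to\infty$ and $\delta_n=O((na_n)^{-1/2})$. If $|\theta(y)-\theta(x)|=O(|y-x|^p)$ as $y\to x$ for some $p>0$, then*

$$\|\tilde\theta(x)-\theta(x)\|_*=O\big((na_n)^{-p/(2p+2\beta+1)}\big).$$

*If $\theta$ is constant near $x$, the rate is $(na_n)^{-1/2}$. If $\theta$ is Hölder continuous of order $p\le1$ on $(0,1)$, the supremum of the error over a compact subinterval is $O_P\big((\log(na_n)/(na_n))^{p/(2p+2\beta+1)}\big)$.*

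The exponent is the usual one in ordinary smooth deconvolution (Fan, 1991). The estimator uses neither $p$ nor $\sigma$.

**Remark 1** Let $\theta$ have finite total variation $V$ on $\mathbb R$. Then $|\Phi_{K\theta}(\omega)|\le CV|\omega|^{-\beta-1}$, and Poisson summation gives

$$\|K(E\hat\theta-\theta)\|_2\le CV\Delta^{\beta+1/2}+\Big(\Delta\sum_{|k|>n}(K\theta)(z_k)^2\Big)^{1/2}.$$

Hence $\delta_n=O((na_n)^{-1/2})$ as soon as the design is wide enough for the last sum to stay bounded.

**Remark 2** Consider the white noise model $dY=K\theta\,dx+\sigma\Delta^{1/2}dB$. The variables $Y_k=\int\frac{\sin(\pi(x-z_k)/\Delta)}{\pi(x-z_k)}\,dY(x)$ have independent $\mathcal N(0,\sigma^2)$ errors. Our proofs use the means of the $Y_k$ only through (4), so the theorems apply here too. In this model Le Cam's two-point bound gives a single alternative $f\in\mathcal C$ such that every estimator has mean absolute error at least $\Omega(\theta,x,\sigma\Delta^{1/2})/4$ at $\theta$ or at $f$. When $\delta_n$ is of order $\sigma\Delta^{1/2}$, the bound (9) is thus optimal function by function, apart from the iterated logarithm. We do not know whether that factor is needed.

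**Remark 3** One may convolve $\hat\theta$, before projecting, with any probability density $\kappa$ supported in $[-h_0,h_0]$. Suppose that $\theta$ is increasing on $(-h_0,1+h_0)$. Since $|\Phi_\kappa|\le1$, the proofs apply unchanged with $\kappa*\theta$ in place of $\theta$. Thus (7) holds with $\theta(x+h+h_0)-\theta(x-h-h_0)$ as its first term, and with a constant independent of $h_0$. No amount of undersmoothing harms the bound.

## 4 Convex Estimators

We now take $m=2$ in (5) and (8).

**Theorem 3** *Assume (1) and (2). There is a constant $C$, depending only on $\Psi$, such that for every $\theta$ which is convex on $(0,1)$ and every $x\in(0,1)$*

$$\|\tilde\theta(x)-\theta(x)\|_*\le C\inf_{0<h<\min(x,1-x)}\Big\{\theta(x+h)-2\theta(x)+\theta(x-h)+\frac{\delta_n}{h^{\beta+1/2}}\Big\}.\tag{11}$$

*Moreover, (9) and (10) hold.*

**Corollary 2** *Assume in addition that $na_n\to\infty$ and $\delta_n=O((na_n)^{-1/2})$. If the second difference in (11) is $O(h^p)$, then $\|\tilde\theta(x)-\theta(x)\|_*=O((na_n)^{-p/(2p+2\beta+1)})$. If $\theta$ is linear near $x$, the rate is $(na_n)^{-1/2}$.*

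**Remark 4** If $\theta''(x)$ exists, we obtain the rate $(na_n)^{-2/(2\beta+5)}$. Birke and Bissantz (2007, Remark 2) point out that their result for the convex rearrangement falls short of this rate under two derivatives. In the increasing case, on the other hand, (7) exploits only one derivative at points where $\theta'(x)>0$. There a correctly tuned kernel estimator can achieve a faster rate if $\theta$ is smoother.

## 5 Peaks and edges of luminosity profiles

Consider first a power-law profile with its centre at $1$, say $\theta(x)=(1-x)^{-p}$ on $(0,1)$ with $0<p<1/2$. Theorem 1 shows that the relative error at distance $r\le1/2$ from the centre is at most of order

$$\big(\delta_nr^{p-\beta-1/2}\big)^{2/(2\beta+3)}$$

whenever this quantity is at most one. So a single fit recovers the profile at all radii $r\gg\delta_n^{1/(\beta+1/2-p)}$, with an effective bandwidth that shrinks towards the centre.

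Next let the increasing function $\theta$ jump at $x_0$ and be constant on $(x_0-3c,x_0)$ and $(x_0,x_0+3c)$, both contained in $(0,1)$. Choose a smooth $\varphi\ge0$ with support in $(x_0-3c,x_0+3c)$ which equals $(y-x_0)^2$ for $|y-x_0|\le2c$. If $f\in\mathcal C$ and $\|f-\theta\|_K\le\delta$, then

$$\int\varphi\,df=\int\varphi\,d(f-\theta)\le C\delta,$$

where $C$ now also depends on $c$. Hence, for $0<r\le c$, the function $f$ varies by at most $C\delta/r^2$ on $[x_0+r,x_0+2c]$. A fixed smooth average of $f-\theta$ over $(x_0+c,x_0+2c)$ is $O(\delta)$. The same argument applies on the left, so

$$\Omega(\theta,x_0\pm r,\delta)\le C\delta/r^2 .$$

By Theorem 2 the edge is resolved down to distances of order $\delta_n^{1/2}$, up to an iterated logarithm, for every $\beta$ allowed in (2). The bound (7) reaches only $\delta_n^{2/(2\beta+1)}$, which is coarser for $\beta>3/2$. This is an instance of superresolution by positivity (cf. Donoho et al., 1992).

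Some restriction on the kernel is necessary. Let $\Psi$ be Gaussian, and let $g\in L^2$ be orthogonal to $Kf$ for all $f\in L^2$ which vanish on $(0,1)$. Then the analytic function $K^*g$ vanishes outside $(0,1)$, so $g=0$. Any change of $\theta$ on $(0,1)$ can therefore be compensated outside the interval with arbitrarily small error in $\|\cdot\|_K$, and the modulus is infinite. In contrast, the half-integers are excluded in (2) because our proof needs $|\sin\pi s|<1$. We leave those orders open.

## 6 Appendix

**Proof of Proposition 1.** For any $y$ we have $\Pi y=P_Sy$, where $S$ indexes the positive coefficients of $\Pi y$. For fixed $S$, the set $\{y:\Pi y=P_Sy\}$ is described by the conditions $P_Sy\in\mathcal K$ and $\langle y-P_Sy,f_t\rangle\le0$, $t\in T$. It is therefore closed and convex. Along any segment $y(u)$, $0\le u\le1$, the map $\Pi y(u)$ is thus continuous and piecewise affine, with derivatives of the form $P_Sy'(u)$. Taking $y(u)=f+ue$ proves (a).

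For (b), let $b$ be any number larger than the supremum, and put $\tau=\lambda^2/b$. On the segment $y(u)=f+ue+(1-u)\tau g$ we have

$$\frac{d}{du}\langle\Pi y(u),g\rangle=\langle P_Se,g\rangle-\tau\|P_Sg\|^2\le\lambda\|P_Sg\|-\tau\|P_Sg\|^2\le\frac b4 .$$

Hence $\langle\Pi(f+e)-f,g\rangle\le\langle v,g\rangle+b/4$, where $v=\Pi(f+\tau g)-f$. The variational inequality of the projection gives $\|v\|^2\le\tau\langle v,g\rangle$.

If $\|v\|>\lambda$, then $f+\lambda v/\|v\|\in\mathcal K$, so $\langle v,g\rangle<b\|v\|/\lambda$. This yields $\|v\|^2<\lambda\|v\|$, a contradiction. Therefore $\|v\|\le\lambda$ and $\langle v,g\rangle<b$. $\square$

We prepare the proof of Proposition 2 with two lemmas, in which $s>1$ and $s-\frac12\notin\mathbb Z$. For $\varphi\in C_c^\infty$ and $x\notin\operatorname{supp}\varphi$,

$$A\varphi(x)=-c_s\int\frac{\varphi(y)}{|x-y|^{1+2s}}\,dy,\qquad c_s=\frac{\Gamma(2s+1)\sin\pi s}{\pi}.\tag{12}$$

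So $(AQ,\varphi)=\int QA\varphi$ defines a distribution whenever $\int|Q(y)|(1+|y|)^{-1-2s}dy<\infty$. It is zero if $Q$ is a polynomial of degree at most $N$.

Let $D$ be the Fourier multiplier with symbol

$$d(\omega)=\pi^{-1}\cosh(\pi\omega)\,\Gamma(s+\tfrac12+i\omega)\,\Gamma(s+\tfrac12-i\omega),\qquad d_0=d(0).$$

This symbol is comparable to $(1+|\omega|)^{2s}$. For $a\ge0$ define the probability density

$$w_a(t)=\frac{(2\cosh(t/2))^{-1-2a}}{B(a+\frac12,a+\frac12)}.$$

By the beta integral, $\Phi_{w_a}(\omega)=|\Gamma(a+\frac12+i\omega)|^2/\Gamma(a+\frac12)^2$. In particular $\Phi_{w_0}(\omega)=1/\cosh\pi\omega$ and $Dw_0=d_0w_s$.

**Lemma 1** *For every real $u\in H^s(\mathbb R)$,*

$$2(Du,w_0u)\ge d_0\int(w_0+w_s)u^2.$$

**Proof.** By density we may take $u\in C_c^\infty$. After Fourier transformation it suffices to show that the kernel

$$\frac{d(\omega)+d(\omega')-d(0)-d(\omega-\omega')}{\cosh\pi(\omega-\omega')}\tag{13}$$

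is positive semidefinite. We have

$$\frac{d(\omega)}{d_0}=\prod_{j\ge0}\frac{1+\omega^2/(j+\frac12)^2}{1+\omega^2/(j+s+\frac12)^2}.$$

On the half-strip $\operatorname{Re}\omega>0$, $0<\operatorname{Im}\omega<1$, the argument of $1+\omega^2/c^2$ lies in $(0,\pi)$ and decreases in $c>0$. Therefore

$$0\le\arg d(\omega)\le\sum_{j\ge0}\arg\big(1+\omega^2/(j+\tfrac12)^2\big)=\arg\cosh\pi\omega<\pi .$$

Since $d$ is even and holomorphic for $|\operatorname{Im}\omega|<1$, it is a holomorphic function of $X=\sinh^2(\pi\omega/2)\in\mathbb C\setminus(-\infty,-1]$. The half-strip corresponds to $\operatorname{Im}X>0$. So $d$ is a Pick function of $X$ which is real on $(-1,\infty)$, and the Nevanlinna representation gives

$$d(\omega)-d(0)=\int_{[1,\infty)}\frac{X}{X+b}\,d\mu(b)$$

with a positive measure $\mu$. There is no term linear in $X$, because $d$ grows polynomially in $\omega$.

It therefore suffices to treat (13) with $d$ replaced by $X/(X+b)$. Put $y=\pi(\omega-\omega')$, $X'=\sinh^2(\pi\omega'/2)$ and $X''=\sinh^2(y/2)$. Direct calculation gives

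$$(X+b)(X'+b)\Big(\frac X{X+b}+\frac{X'}{X'+b}-\frac{X''}{X''+b}\Big)=XX'\Big(1+\frac b{X''+b}\Big)+b^2\,\frac{X+X'-X''}{X''+b},$$

$$X+X'-X''=2\sinh(\pi\omega/2)\sinh(\pi\omega'/2)\cosh(y/2).$$

Write $2b-1=\cosh c$, so that $2(X''+b)=\cosh y+\cosh c$. The functions $1/\cosh y$ and $1/\cosh(y/2)$ are positive definite, and products of positive definite functions are positive definite. It thus remains to prove positive definiteness of

$$\frac{\cosh(y/2)}{\cosh y\,(\cosh y+\cosh c)}=\frac1{\cosh c}\Big(\frac{\cosh(y/2)}{\cosh y}-\frac{\cosh(y/2)}{\cosh y+\cosh c}\Big).$$

The function

$$\frac{\cosh(y/2)}{\cosh y+\cosh c}=\frac{\operatorname{sech}\frac{y+c}2+\operatorname{sech}\frac{y-c}2}{4\cosh(c/2)}$$

has Fourier transform $\pi\cos(c\tau)/(\cosh(c/2)\cosh\pi\tau)$, and this remains true for $c=i\pi/2$. The difference in parentheses therefore has Fourier transform

$$\frac\pi{\cosh\pi\tau}\Big(\sqrt2\cosh\frac{\pi\tau}2-\frac{\cos c\tau}{\cosh(c/2)}\Big)>0.\qquad\square$$

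**Lemma 2** *Let $Q\in C^N(\mathbb R)$, with $Q^{(N)}$ globally Hölder continuous of order $\alpha$. Let $\mathcal E\subset\mathbb R$ be closed, with $Q^{(i)}=0$ on $\mathcal E$ for $0\le i\le N$. Suppose that for each $x\notin\mathcal E$ there is an integer $0\le\ell(x)\le N$ such that $Q^{(i)}(x)=0$ for $i<\ell(x)$ and $(\cdot-x)^{\ell(x)}AQ=0$ near $x$. Then $Q^{(N)}$ is constant.*

**Proof.** *Step 1: a local energy bound.* Outside $\mathcal E$, the distribution $AQ$ is a locally finite sum of derivatives of Dirac masses, of order less than $\ell(x)$ at $x$. These belong to $H^{-s}$. Up to a smoothing multiplier, $A$ is an elliptic pseudodifferential operator of order $2s$, and by (12) distant parts of $Q$ contribute smooth functions. Hence $Q\in H^s_{\rm loc}(\mathbb R\setminus\mathcal E)$. The vanishing conditions give

$$(AQ,\chi Q)=0\qquad\text{for all }\chi\in C_c^\infty(\mathbb R\setminus\mathcal E).\tag{14}$$

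Suppose that $[-3,3]$ does not meet $\mathcal E$. Fix $\chi\in C_c^\infty(-1,1)$ equal to one near $0$, and $\chi_1\in C_c^\infty(-3,3)$ equal to one on $[-2,2]$. For $v=\chi_1Q$ we have

$$\|A^{1/2}(\chi v)\|_2^2=(Av,\chi^2v)-\tfrac12([\chi,[\chi,A]]v,v).$$

The second difference of $|\omega|^{2s}$ with increments $p_1,p_2$ is at most $C|p_1p_2|(|\omega|+|p_1|+|p_2|)^{2s-2}$ in absolute value. Since $\Phi_\chi$ decays rapidly, the double commutator maps $H^{s-1}$ boundedly into $H^{1-s}$. By (14) the first term on the right equals $-\int(1-\chi_1)Q\,A(\chi^2Q)$, which we estimate by (12). For a fixed $\gamma'\in(\max(s-1,N),\gamma)$ we obtain

$$\|A^{1/2}(\chi Q)\|_2^2\le C\|Q\|_{C^{\gamma'}[-3,3]}\Big(\|Q\|_{C^{\gamma'}[-3,3]}+\int\frac{|Q(y)|\,dy}{(1+|y|)^{1+2s}}\Big).\tag{15}$$

*Step 2: the case $\mathcal E=\emptyset$.* For $L\ge1$ the functions $Q_L=L^{-\gamma}Q(L\,\cdot)$ are locally bounded in $C^\gamma$ and satisfy $|Q_L(y)|\le C(1+|y|)^\gamma$. By (15), the functions $G_L=A^{1/2}(\chi(\cdot/L)Q)$ satisfy

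$$\|G_L\|_2=\|A^{1/2}(\chi Q_L)\|_2\le C.$$

Let $G_\infty$ be a weak limit point as $L\to\infty$. For $\varphi\in C_c^\infty$ we have $A^{-1/2}\varphi^{(N+1)}\in L^2$, because $N+1-s>-\frac12$. Hence

$$\int Q\varphi^{(N+1)}=\int G_\infty\,A^{-1/2}\varphi^{(N+1)} .$$

The same identity holds for $Q_L$ and $L^{1/2}G_\infty(L\,\cdot)$, and the latter functions tend weakly to zero in $L^2$. So every limit point of $Q_L$ is a polynomial of degree at most $N$. Since $Q_L^{(i)}(0)\to0$ for $i\le N$, we get $Q_L\to0$ in $C^{\gamma'}[-3,3]$. Now (15) gives $G_\infty=0$, and thus $Q^{(N+1)}=0$.

*Step 3: a change of variables.* From now on let $\mathcal E\ne\emptyset$. For a bounded component $I=(x_1,x_2)$ of $\mathbb R\setminus\mathcal E$, define on $\mathbb R\setminus\partial I$

$$\rho_I(x)=\frac{|x-x_1||x-x_2|}{x_2-x_1},\qquad t_I(x)=\log\Big|\frac{x-x_1}{x-x_2}\Big| .$$

For a half-line with endpoint $x_1$ put $\rho_I(x)=|x-x_1|$ and $t_I=\log\rho_I$. Then $|dt_I|=dx/\rho_I$. Moreover $t_I$ maps $I$, and also the exterior of $I$, one-to-one onto $\mathbb R$, apart from at most one point. For $x\in I$,

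$$\frac{|x-y|}{\sqrt{\rho_I(x)\rho_I(y)}}=\begin{cases}2\big|\sinh\frac{t_I(x)-t_I(y)}2\big|,&y\in I,\\[3pt]2\cosh\frac{t_I(x)-t_I(y)}2,&y\notin\bar I.\end{cases}\tag{16}$$

For $v\in C_c^\infty(\mathbb R)$ let $\varphi=\rho_I^\gamma\,v\circ t_I$ on $I$ and $\varphi=0$ elsewhere. We claim that

$$A\varphi=\rho_I^{-\gamma-1}(Dv)\circ t_I\qquad\text{on }I.\tag{17}$$

For $-\frac12<s<0$, formula (12) holds for all $x$. Then (16) gives (17) with $D$ replaced by convolution with $-c_s|2\sinh(t/2)|^{-1-2s}$. The Fourier transform of this kernel is $-2c_s\operatorname{Re}B(s+\frac12+i\omega,-2s)$, which equals $d(\omega)$ by the reflection formula. Both sides of (17) are holomorphic in $s$ for $\operatorname{Re}s>-\frac12$, so the claim follows. By (12), the same expression gives the kernel of $D$ off the diagonal for our value of $s$.

Define $u_I$ by $Q=\rho_I^\gamma\,u_I\circ t_I$ on $I$. By Taylor's formula, $|Q^{(i)}|\le C\operatorname{dist}(\cdot,\mathcal E)^{\gamma-i}$ for $i\le N$. On $I$ we have $\frac12\operatorname{dist}(\cdot,\mathcal E)\le\rho_I\le\operatorname{dist}(\cdot,\mathcal E)$. So the $u_I$ are uniformly bounded, and

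$$M=\sup_I\sup_t\,(w_s*u_I^2)(t)<\infty .$$

Apply (15) to $y\mapsto r^{-\gamma}Q(x+ry)$, with $x\in I$ and $r=\operatorname{dist}(x,\mathcal E)/4$. On this scale the change of variables is uniformly smooth and nondegenerate. It follows that the $H^s$ norms of $u_I$ on unit intervals are uniformly bounded.

*Step 4: the influence of the other components.* Fix $I$ and write $u=u_I$. By (12), (14) and (17),

$$(Du,\chi u)=\int f\chi u\quad\text{for all }\chi\in C_c^\infty(\mathbb R),\qquad f(t_I(x))=c_s\rho_I(x)^{\gamma+1}\int_{\mathbb R\setminus I}\frac{Q(y)\,dy}{|x-y|^{1+2s}} .\tag{18}$$

Let $I'\ne I$ be another component and let $x\in I$. By (16) for $I'$, the map $t_{I'}$ transports the measure $\rho_{I'}(y)^\gamma|x-y|^{-1-2s}dy$ on $I'$ to a multiple of a translate of $w_s(t)\,dt$. The Cauchy–Schwarz inequality therefore gives

$$\int_{I'}\frac{|Q(y)|\,dy}{|x-y|^{1+2s}}\le\sqrt M\int_{I'}\frac{\rho_{I'}(y)^\gamma\,dy}{|x-y|^{1+2s}} .$$

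For $y\in I'$ we have $\rho_{I'}(y)\le\operatorname{dist}(y,I)\le\rho_I(y)$. We sum over $I'$, recall that $Q=0$ on $\mathcal E$, and use (16) for $I$. This yields

$$|f|\le|c_s|\sqrt M\int(2\cosh(t/2))^{-1-2s}dt=d_0|\sin\pi s|\sqrt M.\tag{19}$$

*Step 5: conclusion.* Fix $t_0$ and put $w=w_0(\cdot-t_0)$. Decompose $u=\sum_{j\in\mathbb Z}u_j$ by a smooth partition of unity on the unit scale. By Step 3,

$$|(Du_i,wu_j)|\le Ce^{-|i-j|}e^{-|j-t_0|/2},$$

which is summable. We may thus apply Lemma 1, translated by $t_0$, to the partial sums of $\sum u_j$ and pass to the limit. With (18) and (19) we get

$$d_0\big((w_0+w_s)*u^2\big)(t_0)\le2\int wfu\le d_0(w_0*u^2)(t_0)+d_0M\sin^2\pi s .$$

Hence $M\le M\sin^2\pi s$. Since $\sin^2\pi s<1$, we conclude that $M=0$ and $Q=0$. $\square$

**Proof of Proposition 2.** The seminorms are finite because $H^s\subset C^\gamma$. If the assertion fails, there are $F_j,Z_j,Q_j,x_j,r_j$ and $\eta_j\to0$ with $[Q_j]_{x_j,r_j}>j[Z_j]_{x_j,r_j}$.

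Choose a pair of points at which the quotient in (6) for $Q_j$ is at least half its supremum. After an affine change of variable and multiplication by a constant, this pair is $(0,1)$ and $|Q_j^{(N)}(1)-Q_j^{(N)}(0)|=1$. The triangle inequality gives $W_{x,r}(y,z)\le4W_{x,r}(0,1)W_{0,1}(y,z)$. Hence

$$|Q_j^{(N)}(y)-Q_j^{(N)}(z)|\le2|y-z|^\alpha\,(4W_{0,1}(y,z))^{\eta_j}.\tag{20}$$

The same bound holds for $Z_j$ with an additional factor $1/j$.

We may subtract polynomials of degree at most $N$ without affecting (20) or the equation $\int(Z_j-Q_j)A\varphi=0$. After subtracting Taylor polynomials, we have $|Z_j(y)|\le Cj^{-1}(1+|y|)^s$ for large $j$.

Pass to a subsequence along which $\min\{\#(F_j\cap I),N+1\}$ is eventually constant, say equal to $\ell(I)$, for each bounded open interval $I$ with rational endpoints. Put $\ell(x)=\min_{I\ni x}\ell(I)$. The set $\mathcal E=\{x:\ell(x)=N+1\}$ is closed.

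If $\ell(I_0)=N+1$ for some $I_0$, then $Q_j$ has $N+1$ zeros in $I_0$ for large $j$. Otherwise choose $I_0$ with $\ell(I_0)$ maximal. Subtract from $Q_j$ its interpolation polynomial at $N+1$ points of $I_0$ which include $F_j\cap I_0$. For each bounded $I$, the new $Q_j$ still vanishes on $F_j\cap I$ for large $j$.

In both cases Rolle's theorem shows that each derivative of $Q_j$ up to order $N$ has a zero in $I_0$. By (20) we get $|Q_j(y)|\le C(1+|y|)^s$, and a subsequence converges locally in $C^N$ to some $Q$. The function $Q^{(N)}$ is Hölder continuous of order $\alpha$, and $|Q^{(N)}(1)-Q^{(N)}(0)|=1$. Again by Rolle's theorem, $Q^{(i)}(x)=0$ for $i<\ell(x)$.

Let $x\notin\mathcal E$ and choose $I\ni x$ with $\ell(I)=\ell(x)$. The $\ell(x)$ points of $F_j\cap I$ converge to $x$. Put $p_j(y)=\prod_{t\in F_j\cap I}(y-t)$. For $\varphi\in C_c^\infty(I)$ we have $\int(Z_j-Q_j)A(p_j\varphi)=0$. By (12) and dominated convergence, $(\cdot-x)^{\ell(x)}AQ=0$ on $I$.

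Lemma 2 now shows that $Q^{(N)}$ is constant, which is a contradiction. $\square$

For the remaining proofs, constants depend only on $\Psi$. We may assume that $C_\Psi=1$ and $\nu\le1$. We fix $0<\eta<\min(\eta_0,\alpha,\nu-\frac12)$ in (6).

Let $e=\hat\theta-E\hat\theta$, and let $e_0$ be the part of $e$ with frequencies in $[-1,1]$. Define $Z\in H^s$ by

$$\Phi_Z(\omega)=(i\omega)^{-m}|\omega|^{-2\beta}\Phi_{e-e_0}(\omega),$$

and put

$$\zeta_0=\delta_n+\|e_0\|_{L^2(0,1)}+[Z]_{0,1},\qquad\zeta(x)=\sup\{[Z]_{x',r}:|x'-x|\le\Delta,\ 0<r\le1\}.$$

**Lemma 3** *For all $x\in\mathbb R$ and $r>0$ we have $\|\zeta_0\|_*+\|[Z]_{x,r}\|_*\le C\delta_n$. Moreover,*

$$\|\zeta(x)\|_*\le C\delta_n\sqrt{\log\log\Delta^{-1}},\qquad\Big\|\sup_{0\le x\le1}\zeta(x)\Big\|_*\le C\delta_n\sqrt{\log\Delta^{-1}} .$$

**Proof.** By (3), independence and Bessel's inequality, every locally bounded $g$ satisfies

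$$\Big\|\int\Phi_e\,g\Big\|_*^2\le C\sigma^2\Delta\int_{|\omega|\le\pi/\Delta}|g/\Phi_\Psi|^2 .$$

Hence $\|e_0(y)\|_*\le C\delta_n$ for all $y$, and Jensen's inequality gives the same bound for $\|e_0\|_{L^2(0,1)}$. We also obtain

$$\|Z^{(N)}(y)-Z^{(N)}(z)\|_*^2\le C\delta_n^2\int_0^{\pi/\Delta}\frac{\min(1,\omega|y-z|)^2}{\omega^{1+2\alpha}}\,d\omega\le C\delta_n^2\min\big(|y-z|^\alpha,\Delta^{\alpha-1}|y-z|\big)^2 .$$

We use Kolmogorov's chaining bound in the following form. If a continuous process satisfies $\|X(y)-X(z)\|_*\le|y-z|^a$ on an interval of length $L$, then its Hölder seminorm of order $a'<a$ has $\|\cdot\|_*$-norm at most $C_{a,a'}L^{a-a'}$.

Let $\xi_j$ be the seminorm of order $\alpha-\eta$ of $Z^{(N)}$ on $[x-2^jr,x+2^jr]$. Then

$$\|\xi_j\|_*\le C\delta_n(2^jr)^\eta,\qquad[Z]_{x,r}\le C\sum_{j\ge0}r^\eta(2^jr)^{-2\eta}\xi_j .$$

This proves the first assertion.

Let $\xi(x)$ be the seminorm of order $\alpha$ of $Z^{(N)}$ on $[x-3\Delta,x+3\Delta]$. The chaining bound with $a=1$ gives $\|\xi(x)\|_*\le C\delta_n$. Now let $|x'-x|\le\Delta$. If $r\ge\Delta$, the weight $W_{x',r}$ is comparable to $W_{x,2^j\Delta}$ for the nearest $2^j\Delta\le r$. If $r<\Delta$, then $W_{x',r}(y,z)\ge cW_{x,\Delta}(y,z)$ unless both $y$ and $z$ lie in $[x-3\Delta,x+3\Delta]$. Therefore

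$$\zeta(x)\le\xi(x)+C\max_{j\ge0,\ 2^j\Delta\le1}[Z]_{x,2^j\Delta}.$$

The maximal inequality for $O(\log\Delta^{-1})$ sub-Gaussian variables gives the second assertion. Letting $x$ run through a grid of mesh $\Delta$ gives the third. $\square$

Let $U=\{\psi\in H^\beta:\operatorname{supp}\psi\subset[0,1]\}$, and write $(f,\psi)$ for the pairing with $f\in H^{-\beta}$. The annihilator of $M_S$ is

$$U_S=\{\varphi^{(m)}:\varphi\in H^s,\ \varphi=0\text{ on }F_S\},\qquad F_S=S\cup(\mathbb R\setminus(0,1)).$$

Define

$$q(v,\psi)=\frac1{2\pi}\int\frac{\Phi_v\overline{\Phi_\psi}}{|\Phi_\Psi|^2},\qquad q_0(v,\psi)=\frac1{2\pi}\int|\omega|^{2\beta}\Phi_v\overline{\Phi_\psi}.$$

On $U$ both forms give norms equivalent to that of $H^\beta$. The form $q$ is dual to $\|\cdot\|_K$: the element $R\psi=(K^*K)^{-1}\psi$ satisfies $\langle f,R\psi\rangle_K=(f,\psi)$ and $\|R\psi\|_K^2=q(\psi,\psi)$. Since $M_S^\perp=RU_S$, we have

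$$(P_Sf,\psi)=(f,\psi)-q(v_f,\psi),\qquad\|P_SR\psi\|_K^2=\min_{v\in U_S}q(\psi-v,\psi-v),\tag{21}$$

where $v_f\in U_S$ solves $q(v_f,\cdot)=(f,\cdot)$ on $U_S$.

We call $g$ a *bump at $(x,r)$* if it is supported in $[x-r,x+r]$ and $\|g^{(l)}\|_\infty\le C_lr^{-l}$ for all $l\ge0$, with fixed constants $C_l$.

**Lemma 4** *Let $\psi\in U$, and let $\psi^{(N+1-m)}=\sum_ic_ig_i$ be a finite combination of bumps $g_i$ at $(x,r_i)$. Then, simultaneously for all finite $S\subset(0,1)$,*

$$|(P_S(\hat\theta-\theta),\psi)|\le C\sum_i|c_i|r_i^{1-\alpha}\big(\zeta_0+[Z]_{x,r_i}\big).$$

**Proof.** Let $Q^{(m)}\in U_S$, with $Q=0$ on $F_S$, solve $q_0(Q^{(m)},\cdot)=q_0(Z^{(m)},\cdot)$ on $U_S$. Proposition 2 applies to $Z$ and $Q$. Since $Q$ is supported in $[0,1]$ and $s-\nu<\gamma-\eta$,

$$\|Q^{(m)}\|_{H^{\beta-\nu}}\le C\|Q\|_{C^{\gamma-\eta}}\le C[Q]_{0,1}\le C\zeta_0 .$$

By (2) we have $|(q-q_0)(v,\psi)|\le C\|v\|_{H^{\beta-\nu}}\|\psi\|_{H^\beta}$.

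Put $f=\hat\theta-\theta$. As $(e-e_0,\cdot)=q_0(Z^{(m)},\cdot)$, we have on $U$

$$(f,\cdot)-q(Q^{(m)},\cdot)=q_0((Z-Q)^{(m)},\cdot)+\Lambda,$$

where $\Lambda=(e_0+E\hat\theta-\theta,\cdot)-(q-q_0)(Q^{(m)},\cdot)$ has norm at most $C\zeta_0$. On $U_S$ this identity reads $q(v_f-Q^{(m)},\cdot)=\Lambda$. Hence $\|v_f-Q^{(m)}\|_{H^\beta}\le C\zeta_0$, and (21) gives

$$|(P_Sf,\psi)|\le|q_0((Z-Q)^{(m)},\psi)|+C\zeta_0\|\psi\|_{H^\beta}.$$

Since $\beta-(N+1-m)=\alpha-\frac12>-\frac12$, scaling yields

$$\|\psi\|_{H^\beta}\le C\sum_i|c_i|\,\big\||\omega|^{\alpha-1/2}\Phi_{g_i}\big\|_2\le C\sum_i|c_i|r_i^{1-\alpha}.$$

Let $J$ be the multiplier with symbol $-i\operatorname{sgn}(\omega)|\omega|^{2\alpha}$. By Parseval's identity,

$$q_0((Z-Q)^{(m)},\psi)=\sum_ic_i\int(Z-Q)^{(N)}Jg_i .$$

For a bump $g$ at $(x,r)$ we have $\int Jg=0$ and $|Jg(y)|\le Cr^{-2\alpha}(1+|y-x|/r)^{-1-2\alpha}$. By Proposition 2,

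$$|(Z-Q)^{(N)}(y)-(Z-Q)^{(N)}(x)|\le C[Z]_{x,r}\,r^\alpha(1+|y-x|/r)^{\alpha+\eta}.$$

Because $\eta<\alpha$, the $i$-th integral is at most $Cr_i^{1-\alpha}[Z]_{x,r_i}$ in absolute value. $\square$

**Proof of Theorem 1 and of (11).** Fix $\psi_0\in C_c^\infty(-1,1)$ and let $\psi=h^{-1}\psi_0((\cdot-x)/h)$. Then $\psi^{(N+1-m)}$ is $h^{m-N-2}$ times a bump at $(x,h)$. Apply Proposition 1(a) and Lemma 4 to $\Pi_j\hat\theta-\Pi_j\theta$, and let $j\to\infty$. Since $m-N-1-\alpha=-\beta-\frac12$, we obtain

$$|(\tilde\theta-\theta,\psi)|\le Ch^{-\beta-1/2}(\zeta_0+[Z]_{x,h}).\tag{22}$$

By Lemma 3 the right side has $\|\cdot\|_*$-norm at most $C\delta_nh^{-\beta-1/2}$.

Let $m=1$. If $\psi_0$ is a probability density on $(0,1)$, then

$$\tilde\theta(x)\le(\tilde\theta,\psi)\le\theta(x+h)+|(\tilde\theta-\theta,\psi)|.$$

A density on $(-1,0)$ gives the corresponding lower bound. This proves (7).

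Let $m=2$ and put $b=\theta(x+h)-2\theta(x)+\theta(x-h)$. If $\psi_0$ is a symmetric probability density, then

$$\tilde\theta(x)\le(\tilde\theta,\psi)\le\theta(x)+b+|(\tilde\theta-\theta,\psi)|.$$

For $0<u<h/2$, convexity gives

$$\tilde\theta(x)\ge2\tilde\theta(x+u)-\tilde\theta(x+2u),\qquad2\theta(x+u)-\theta(x+2u)\ge\theta(x)-b.$$

The second inequality follows by subtracting a supporting line at $x$. We average both inequalities against a fixed smooth density for $u/h\in(0,\frac12)$. This gives $\tilde\theta(x)\ge\theta(x)-b-|(\tilde\theta-\theta,\psi)|$ for another fixed $\psi_0$, and (11) follows. $\square$

For $x\in(0,1)\setminus S$ we call $\psi\in U$ *exact* if $(f,\psi)=f(x)$ for all $f\in M_S$. The exact functions form a coset of $U_S$. The next construction follows de Boor (1975).

**Lemma 5** *For each exact $\psi$ there is an exact $\psi_1$ of the form required in Lemma 4, with $r_i\le1$ and $\sum_i|c_i|r_i^{1-\alpha}\le C\|\psi\|_{H^\beta}$. The constants do not depend on $S$ or $x$.*

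**Proof.** Let $\varphi$ be the $m$-fold primitive of $\psi$ which vanishes on $(-\infty,0]$, and put $p_x(t)=(t-x)_+^{m-1}$. Exactness means that $\varphi=p_x$ on $F_S$. By the Sobolev inequality,

$$|\varphi^{(N)}(y)-\varphi^{(N)}(z)|\le C\|\psi\|_{H^\beta}|y-z|^\alpha .$$

Let $t_1\le t_2\le\dots$ list the points of $S$ together with $0$ and $1$, the latter two repeated $N+1$ times each. Using divided differences, put

$$r_i=t_{i+N+1}-t_i,\qquad c_i=(N+1)!\,p_x[t_i,\dots,t_{i+N+1}]=(N+1)!\,\varphi[t_i,\dots,t_{i+N+1}].$$

On each side of $x$, the function $p_x$ is a polynomial of degree at most $N$. So $c_i=0$ unless $t_i<x<t_{i+N+1}$, which leaves at most $N+1$ indices. The recursion and the mean value theorem for divided differences give $|c_i|\le Cr_i^{\alpha-1}\|\psi\|_{H^\beta}$.

Let $B_i$ be the B-spline of degree $N$ with knots $t_i,\dots,t_{i+N+1}$ and integral one. Let $I_i$ be a longest knot interval in its support, so that $|I_i|\ge r_i/(N+1)$. By the formula of de Boor and Fix (1973), the coefficient of $B_i$ in a spline $f$ of degree $N$ on this knot sequence equals

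$$\frac{r_i}{(N+1)!}\sum_{l=0}^N(-1)^{N-l}\pi_i^{(N-l)}(y)f^{(l)}(y),\qquad\pi_i(y)=\prod_{l=1}^N(t_{i+l}-y),$$

for any $y$ in the interior of $I_i$. This is a linear functional of the polynomial $f|_{I_i}$, bounded by $Cr_i\sup_{I_i}|f|$. It is therefore represented by a smooth function $g_i$ with $\|g_i^{(l)}\|_\infty\le C_lr_i^{-l}$, namely a polynomial times a fixed nonnegative test function rescaled to $I_i$. Thus $\int g_iB_j=\mathbf 1\{i=j\}$, and $g_i$ is a bump at $(x,r_i)$ whenever $c_i\ne0$.

Let $\varphi_1$ vanish on $(-\infty,0]$ and solve $\varphi_1^{(N+1)}=\sum_ic_ig_i$. By Peano's formula,

$$(N+1)!\,\varphi_1[t_i,\dots,t_{i+N+1}]=\int B_i\varphi_1^{(N+1)}=c_i .$$

By induction, $\varphi_1$ agrees with $p_x$ at all $t_i$, including the derivatives up to order $N$ at $1$. Beyond $1$ both functions are polynomials of degree at most $N$. Hence $\varphi_1=p_x$ on $F_S$, and $\psi_1=\varphi_1^{(m)}$ is exact. $\square$

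**Proof of Theorem 2 and of the remainder of Theorem 3.** Fix the data and $x\in(0,1)$. Let $x'\in(0,1)$ be non-dyadic with $|x'-x|\le\Delta$. Choose a smooth probability density $\psi$ which is symmetric about $x'$ and supported in one cell of $T_j$. It is exact at $x'$ for every $S\subset T_j$.

Apply Lemma 5 to the exact function $\psi-v$ which attains the minimum in (21), and then apply Lemma 4. For all $S\subset T_j$ we get

$$|\langle P_S(\hat\theta-\theta),R\psi\rangle_K|\le\lambda\|P_SR\psi\|_K,\qquad\lambda=C(\zeta_0+\zeta(x)).$$

Put $\theta_j=\Pi_j\theta$ and $\tilde\theta_j=\Pi_j\hat\theta$. If we replace $\theta$ by $\theta_j$, the bound remains valid with $\lambda+\|\theta-\theta_j\|_K$ in place of $\lambda$. Proposition 1(b) now yields

$$\tilde\theta_j(x')-\theta_j(x')\le\tfrac54\sup\big\{f(x')-\theta_j(x'):f\in\mathcal C,\ \|f-\theta\|_K\le\lambda+2\|\theta-\theta_j\|_K\big\}.$$

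Weak convergence in $\mathcal C$ implies convergence at the continuity points of the limit in $(0,1)$. We can therefore let $x'=x_j\downarrow x$ so slowly that $\tilde\theta_j(x_j)\to\tilde\theta(x+)$ and $\theta_j(x_j)\to\theta(x+)$.

Let $f_j$ attain the supremum up to $1/j$. A subsequence converges weakly to some $f\in\mathcal C$ with $\|f-\theta\|_K\le\lambda$. Along this subsequence $\limsup f_j(x_j)\le f(x+)$. For $m=1$ this follows from monotonicity, and for $m=2$ from locally uniform convergence. Since $\theta(x+)\ge\theta(x)$, we obtain $\tilde\theta(x+)-\theta(x)\le\frac54\Omega(\theta,x,\lambda)$.

The same argument with $-\psi$ and $x_j\uparrow x$ bounds $\theta(x)-\tilde\theta(x-)$. Thus, for all data and all $x\in(0,1)$,

$$|\tilde\theta(x)-\theta(x)|\le\tfrac54\,\Omega\big(\theta,x,C(\zeta_0+\zeta(x))\big).$$

Now (9) and (10) follow from Lemma 3 and from $\Omega(\theta,x,\lambda)\le(1+\lambda/\delta)\,\Omega(\theta,x,\delta)$. $\square$

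**Proof of Corollaries 1 and 2.** Take $h=\delta_n^{2/(2p+2\beta+1)}$ in (7) or (11). If $\theta$ is locally constant or locally linear, respectively, take a fixed $h$ instead.

For the uniform statement, let $f\in\mathcal C$ with $\|f-\theta\|_K\le\delta$. The test functions in (22) satisfy $|(f-\theta,\psi)|\le C\delta h^{-\beta-1/2}$. The argument following (22) then gives

$$\Omega(\theta,x,\delta)\le\theta(x+h)-\theta(x-h)+C\delta h^{-\beta-1/2}.$$

Insert this in (10), with $\delta=\delta_n\sqrt{\log\Delta^{-1}}$ and $h=\delta^{2/(2p+2\beta+1)}$. $\square$
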